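\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\def\1{\mathbf{1}}
\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\def\Qb{{\bf Q}}
\def\Gb{{\bf G}}
\def\DD{\mathbb{D}}
\def\HH{\mathbb{H}}
\def\UU{\mathbb{U}}
\def\RR{\mathbb{R}}
\def\dd{{\rm d}}
\def\eop{\hfill$\square$\bigskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{{\bf On Exact Location of a Critical Cusp in Perturbed Dynamical Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion process with noise level $\varepsilon$ is observed on a fixed time
interval. Its drift has a cusp $a|x-\vartheta|^{\kappa}$ of the critical order
$\kappa=-1/2$, at which likelihood ratios cease to exist. We ask whether
$\vartheta$ can then be found without error. This turns out to be possible
precisely when the normalized local time at $\vartheta$ exceeds one. Otherwise
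the posterior distribution is a multiplicative chaos without atoms. If the
drift is positive and $\varepsilon\to0$, the best probability of an exact
answer tends to $e^{-4}$, whatever the amplitude $a$ and the regular part of
the drift. The optimal rate is $\varepsilon^4$, and the limit law of the
Bayesian estimator has an atom of mass $e^{-4}$ at zero. We also prove the
convergence of moments and identify the minimax constant.
\end{abstract}

\section{Introduction}

Suppose that we observe a trajectory $X=(X_t,\,0\le t\le T)$ of the equation
\begin{equation}
\label{model}
\dd X_t=S(\vartheta,X_t)\,\dd t+\varepsilon\,\dd W_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a Wiener process,
$S(\vartheta,x)=a|x-\vartheta|^\kappa+h(x)$, and the location $\vartheta$ of
the cusp is unknown. For $\kappa\in(0,\frac12)$ and positive $a$ and $h$,
Kutoyants \cite{K} showed that the maximum likelihood estimator (MLE) and the
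Bayesian estimator (BE) converge at the rate $\varepsilon^{1/H}$,
$H=\kappa+\frac12$. Their limit laws are functionals of a fractional Brownian
motion with Hurst parameter $H$. The exponent $1/H$ becomes infinite at
$\kappa=-\frac12$. At this order the equation \eqref{model} is still well
posed, but the laws corresponding to two different locations become singular
as soon as the trajectory crosses one of them. Does the trajectory then reveal
$\vartheta$ exactly?

The study of cusps goes back to Prakasa Rao \cite{PR} and to Ibragimov and
Khasminskii \cite{IH}, who treated independent observations. Ergodic
diffusions were considered in \cite{DK}, and signals in white noise in
\cite{CDK}. The orders $\kappa\in(-\frac12,0)$ were added for these two models
by Fujii \cite{F} and by Kordzakhia et al.\ \cite{KKNH}. In all these works the
measures are equivalent. The survey \cite{DKKN} points out that for a signal
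with $\kappa\le-\frac12$ they are pairwise singular, infers that the location
can be estimated without error, and illustrates this for $\kappa<-\frac12$.

The order $-\frac12$ itself is more delicate. Davis and Monroe \cite{DM}
considered the process $W_t+c\sqrt{(t-\vartheta)^+}$ with uniformly
distributed $\vartheta$. They proved that its law is absolutely continuous with
respect to the Wiener measure for $0<c<2$ and singular for $c>\sqrt8$. A
complete solution of this problem is given by Yaskov \cite{Y1,Y2}. It is
closely related to the Gaussian multiplicative chaos of Kahane \cite{Kah}; see
Shamov \cite{Sh} for the general connection between chaos and random shifts.
Thus for a signal there is a deterministic threshold for the signal-to-noise
ratio, and sufficiently small noise always puts us above it.

The dynamical system \eqref{model} behaves differently, because the cusp acts
on the trajectory which measures it. We show that the threshold concerns the
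random variable $a^2\varepsilon^{-2}\ell(\vartheta)$, where $\ell$ is the
occupation density of $X$. A stronger cusp expels the trajectory sooner, and
$\ell(\vartheta)$ is of order $\varepsilon^2a^{-2}$. The two effects cancel, so
neither small noise nor large amplitude makes an exact answer certain.

Since there is no likelihood ratio, the method of \cite{IH} is not available.
We construct the posterior distribution directly. For this we follow the
truncated second moment scheme of Berestycki \cite{B}. Our field is not
Gaussian and its local intensity is random, so the Gaussian computations are
replaced by a study of diffusions with two cusps. For the small noise limit we
use the comparison of experiments in the manner of Le Cam \cite{LY}, together
with the Pitman estimator \cite{Pit}.

For positive $a$ and $h$ and an interval $\Theta$ of locations we obtain
\[
\lim_{\varepsilon\to0}\ \sup_{\bar\vartheta_\varepsilon}\
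\inf_{\vartheta\in\Theta}\Pb_\vartheta(\bar\vartheta_\varepsilon=\vartheta)=e^{-4},
\qquad
\varepsilon^{-4}(\tilde\vartheta_\varepsilon-\vartheta)\Longrightarrow\tilde u,
\qquad \Pb(\tilde u=0)=e^{-4}.
\]
Here the supremum is over all estimators, and the convergence of the BE
$\tilde\vartheta_\varepsilon$ holds under the joint law of $(\vartheta,X)$.
Moreover, the statistician can tell from the data whether the answer is exact.

\section{Main results}

We allow asymmetric cusps and parameter sets of fractional dimension.

\medskip\noindent
{\bf Condition ${\cal A}$.} {\it The drift is
$S(\vartheta,x)=g(x-\vartheta)+h(x)$, where $h$ is a bounded Borel function,
$g(0)=0$ and
\[
g(y)=\left(a_+\1_{\{y>0\}}+a_-\1_{\{y<0\}}\right)|y|^{-1/2},\qquad
a_+^2+a_-^2>0.
\]
The set $\Theta\subset\RR$ is compact. It carries a prior distribution $\pi$
such that, for some $d\in(0,1]$ and $c,C>0$,}
\[
c\,r^d\le\pi([x-r,x+r])\le C\,r^d,\qquad x\in\Theta,\quad 0<r\le1.
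\]

The main example is an interval with a continuous positive prior density, for
which $d=1$.

The drift is locally integrable and is bounded outside a compact set. Hence
\eqref{model} has a non-exploding weak solution, unique in law
\cite[Section 5.5]{KS}. We write $\Pb_\vartheta$ for its law and $\Qb$ for the
law of the process with drift $h$ alone. The joint law of $(\vartheta,X)$ is
$\Pb_\pi(\dd\vartheta,\dd X)=\pi(\dd\vartheta)\Pb_\vartheta(\dd X)$.
Estimators are allowed to use an independent randomization. Let $\ell$ be the
continuous occupation density, defined by
$\int_0^Tf(X_t)\,\dd t=\int f(z)\ell(z)\,\dd z$, and put
\[
\Lambda(x)=\frac{a_+^2+a_-^2}{2\varepsilon^2}\,\ell(x).
\]

We cut off the tip of the cusp by setting
$g_n^x(z)=g(z-x)\1_{\{|z-x|>e^{-n}\}}$ for $n=0,1,\dots,\infty$. For finite
$n$ the law of the process with drift $h+g_n^x$ has the density
\[
L_n(x)=\exp\left\{\frac1{\varepsilon^2}\int_0^Tg_n^x(X_t)
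\left[\dd X_t-h(X_t)\,\dd t\right]
-\frac1{2\varepsilon^2}\int_0^Tg_n^x(X_t)^2\,\dd t\right\}
\]
with respect to $\Qb$. We use the version \eqref{tanaka} below, which is
defined pathwise and is continuous in $x$. The truncated MLE $\hat\vartheta_n$
is the smallest maximizer of $L_n$ on $\Theta$. Put
\[
\hat\vartheta=\limsup_{n\to\infty}\hat\vartheta_n,\qquad
\DD=\Big\{\liminf_{n\to\infty}n^{-1}\ln L_n(\hat\vartheta_n)>d,\quad
\Lambda(\hat\vartheta)>d\Big\}.
\]
Both $\hat\vartheta$ and $\DD$ depend only on the observations. In the first
two theorems $\varepsilon>0$ and $T>0$ are fixed and arbitrary.

\begin{theorem}
\label{T1}
Assume condition ${\cal A}$.

{\rm(i)} For every $\vartheta\in\Theta$ we have, $\Pb_\vartheta$-a.s.,
$\DD=\{\Lambda(\vartheta)>d\}$, and $\hat\vartheta_n\to\vartheta$ on $\DD$.

{\rm(ii)} Every estimator $\bar\vartheta$ satisfies
$\Pb_\vartheta\left(\bar\vartheta=\vartheta,\ \Lambda(\vartheta)\le d\right)=0$
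for $\pi$-almost all $\vartheta$.
\end{theorem}

Constant estimators show that an exceptional set in (ii) is unavoidable. The
next theorem describes what is known about $\vartheta$ when it cannot be found
exactly. Let $\mu_n(\dd x)=L_n(x)\pi(\dd x)$, and let $\Pi$ be the conditional
law of $\vartheta$ given $X$ under $\Pb_\pi$.

\begin{theorem}
\label{T2}
Assume condition ${\cal A}$. The measures $\mu_n$ converge weakly in
$\Qb$-probability to a random measure $\mu=\mu(X,\cdot)$, and
\begin{equation}
\label{joint}
\1_{\{\Lambda(\vartheta)\le d\}}\,\Pb_\pi(\dd\vartheta,\dd X)
=\mu(X,\dd\vartheta)\,\Qb(\dd X).
\end{equation}
On $\DD$ the posterior $\Pi$ is the Dirac mass at $\hat\vartheta$. On $\DD^c$
it equals $\mu/\mu(\Theta)$ and has no atoms. Moreover,
$\mu_n/\mu_n(\Theta)\to\Pi$ weakly in $\Pb_\pi$-probability, and
\begin{equation}
\label{dim}
\lim_{r\to0}\frac{\ln\Pi([\vartheta-r,\vartheta+r])}{\ln r}
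=\left(d-\Lambda(\vartheta)\right)^+\qquad\Pb_\pi\mbox{-a.s.}
\end{equation}
\end{theorem}

For the small noise asymptotics we make sure that the system passes through
the cusp before time $T$.

\medskip\noindent
{\bf Condition ${\cal B}$.} {\it Condition ${\cal A}$ holds with $a_\pm>0$,
$0<h_0\le h\le h_1$ and $\Theta=[\alpha,\beta]$, where
$x_0<\alpha<\beta<x_0+h_0T$. The prior has a continuous positive density.}

\medskip
The BE for the quadratic loss is
$\tilde\vartheta_\varepsilon=\int x\,\Pi(\dd x)$. Its limit is described by the
diffusion
\[
\dd Y_s=g(Y_s)\,\dd s+\dd W_s,\qquad s\in\RR,
\]
which comes from $-\infty$ and goes to $+\infty$. To construct it, join
independent passages from $k$ to $k+1$, $k\in\mathbb Z$. Paths which differ by
a time shift are identified, for instance by placing the first visit to zero
at time zero. Let $\Gb_u$ be the law of $Y+u$. Lemma \ref{L5} provides a
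statistic $A$ such that $A(Y+u)=A(Y)+u$ and $A(Y)$ has all moments. Put
\begin{equation}
\label{pitman}
\tilde u=A(Y)-\Ex\left[A(Y)\mid Y-A(Y)\right],\qquad
p_*=\exp\left\{-\frac{8a_+^2}{a_+^2+a_-^2}\right\}.
\end{equation}
Thus $\tilde u$ is the error of the Pitman estimator in the family $(\Gb_u)$.
It does not depend on the choice of $A$, since two choices differ by a function
of $Y-A(Y)$. For a symmetric cusp $p_*=e^{-4}$.

The following bounds hold for all estimators.

\begin{proposition}
\label{P1}
Assume condition ${\cal B}$. For any estimators $\bar\vartheta_\varepsilon$,
any $\vartheta_0\in\Theta$ and any $\delta>0$,
\begin{gather*}
\limsup_{\varepsilon\to0}\,\Pb_\pi(\bar\vartheta_\varepsilon=\vartheta)\le p_*,\\
\liminf_{\varepsilon\to0}\ \sup_{\vartheta\in\Theta,\,|\vartheta-\vartheta_0|\le\delta}
\varepsilon^{-8}\,\Ex_\vartheta(\bar\vartheta_\varepsilon-\vartheta)^2\ge\Ex\tilde u^2.
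\end{gather*}
\end{proposition}

We prove it together with the next theorem, which shows that both bounds are
attained.

\begin{theorem}
\label{T3}
Assume condition ${\cal B}$ and let $\varepsilon\to0$.

{\rm(i)} Uniformly in $\vartheta\in\Theta$ we have
$\Pb_\vartheta(\Lambda(\vartheta)>\lambda)\to p_*^\lambda$ for every
$\lambda>0$. In particular, $\Pb_\vartheta(\DD)\to p_*$.

{\rm(ii)} There is a randomized estimator $\vartheta_\varepsilon^*$ such that,
uniformly in $\vartheta\in\Theta$, the $\Pb_\vartheta$-law of
$\varepsilon^{-4}(\vartheta^*_\varepsilon-\vartheta)$ converges to the law of
$\tilde u$ in total variation and with all moments.

{\rm(iii)} Under $\Pb_\pi$ the BE satisfies, for every $p>0$,
\[
\varepsilon^{-4}(\tilde\vartheta_\varepsilon-\vartheta)\Longrightarrow\tilde u,
\qquad
\Ex_\pi\left|\varepsilon^{-4}(\tilde\vartheta_\varepsilon-\vartheta)\right|^p
\longrightarrow\Ex|\tilde u|^p .
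\]
Moreover $\Pb(\tilde u=0)=p_*$, so that $0<\Ex\tilde u^2<\infty$.
\end{theorem}

\noindent
{\bf Proof of Theorems \ref{T1} and \ref{T2}.} Replacing $X_t$ by
$X_{t/\varepsilon^2}$ changes $(\varepsilon,a_\pm,h,T)$ into
$(1,\varepsilon^{-2}a_\pm,\varepsilon^{-2}h,\varepsilon^2T)$ and preserves
$\Lambda$ and $L_n$. So we may take $\varepsilon=1$. Put
\[
V_n(x)=\int(g_n^x)^2\ell\,\dd z,\qquad
\|\ell\|=\sup_z|\ell(z)|+\sup_{y\ne z}\frac{|\ell(y)-\ell(z)|}{|y-z|^{1/4}}.
\]
The function $g_n^0$ has total variation at most $Ce^{n/2}$. The
It\^o--Tanaka formula therefore gives
\begin{equation}
\label{tanaka}
\ln L_n(x)=\int_{x_0}^{X_T}g_n^x\,\dd z-\frac12\int\ell(x+y)\,\dd g_n^0(y)
-\int g_n^xh\,\ell\,\dd z-\frac{V_n(x)}2 .
\end{equation}
Splitting the integrals at $|z-x|=1$ and using $\int\ell\,\dd z=T$, we find
\begin{equation}
\label{V}
|V_n(x)-2n\Lambda(x)|+\int|g^x_\infty|\,\ell\,\dd z\le C(1+\|\ell\|).
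\end{equation}
At every point one of the functions $|g_\infty^x|$, $|g_\infty^y|$ is at most
$C|x-y|^{-1/2}$. Hence
\begin{equation}
\label{cross}
\int|g_\infty^xg_\infty^y|\,\ell\,\dd z\le C|x-y|^{-1/2}(1+\|\ell\|).
\end{equation}

Call a drift $b$ {\it admissible} if it is the sum of $h$ and at most two
functions $g_n^x$, $n\le\infty$. The corresponding expectation is denoted by
$\Ex^b$.

\begin{lemma}
\label{L1}
For an admissible drift, $\ell$ is a.s.\ H\"older continuous of every order
less than $\frac12$, and the law of $\ell(x)$ has no atoms in $(0,\infty)$. If
$b_j$ and $b$ are admissible and $b_j\to b$ in $L^1_{\rm loc}$, then the
corresponding processes can be coupled so that a.s.\ $X^j\to X$ uniformly on
$[0,T]$ and $\|\ell^j-\ell\|\to0$.
\end{lemma}
{\bf Proof.} Let $s(z)=\int_{x_0}^z\exp(-2\int_{x_0}^yb)\,\dd y$ be the scale
function. Let $B$ be a Wiener process with local time $l_r(z)$, and let $\tau$
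be the inverse of $r\mapsto\int_0^r(s'\circ s^{-1})(B_q)^{-2}\,\dd q$. The
solution and its occupation density can be represented as
\begin{equation}
\label{scale}
X_t=s^{-1}(B_{\tau_t}),\qquad \ell(z)=l_{\tau_T}(s(z))/s'(z).
\end{equation}
The function $s'$ is positive and locally $\frac12$-H\"older. For
$\gamma<\frac12$ the function $l_r(\cdot)$ is $\gamma$-H\"older, uniformly for
$r$ in compact sets \cite[Chapter VI]{RY}. This proves the H\"older property.

Use the same $B$ for all the drifts $b_j$. Then $s_j\to s$ and $s_j'\to s'$
locally uniformly, and the $s_j'$ are uniformly $\frac12$-H\"older on compact
sets. As there is no explosion, $B([0,\tau_{T+1}])$ is a compact subset of
$s(\RR)$. Hence $\tau^j\to\tau$ and $X^j\to X$ uniformly on $[0,T]$. By
\eqref{scale} the functions $\ell^j$ vanish outside a common compact set,
converge uniformly to $\ell$, and have bounded $\frac13$-H\"older norms. So
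they converge in the norm $\|\cdot\|$.

Finally, let $\sigma_c$ be the first time at which the occupation density at
$x$ exceeds $c$. It is the sum of the hitting time of $x$ and an independent,
possibly killed, subordinator. This subordinator is strictly increasing and has
no drift, so its L\'evy measure is infinite. Such a process has atomless
marginal laws on $[0,\infty)$ \cite[Theorem 27.4]{Sato}. Thus
$\sigma_{c-}=\sigma_c\ne T$ a.s.\ for fixed $c>0$, whereas $\ell(x)=c$ implies
$\sigma_{c-}\le T\le\sigma_c$.
\eop

For $n\le\infty$ define, with $k$ running over the integers,
\[
N_n(x)=\|\ell\|+\sup_{0\le k\le n}\frac{|\ln L_k(x)-k\Lambda(x)|}{(1+k)^{2/3}}.
\]

\begin{lemma}
\label{L2}
Let $x\ne y$ and $n_j,m_j\to\infty$. Let $b_j=h+g^x_{n_j}+f_j$, where either
$f_j=0$ for all $j$ or $f_j=g^y_{m_j}$ for all $j$. In the coupling of Lemma
\ref{L1}, the variable $N_{n_j}(x)$ computed from $X^j$ converges in
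probability to the variable $N_\infty(x)$ computed from $X$. The latter is
a.s.\ finite.
\end{lemma}
{\bf Proof.} For the process $X^j$ and $k\le n_j$ we have
\[
\ln L_k(x)=M_k+\frac{V_k(x)}2+\int g_k^xf_j\,\ell^j\,\dd z,\qquad
M_k=\int_0^Tg_k^x(X^j_t)\,\dd W_t .
\]
The quadratic variation of this stochastic integral is $V_k(x)$. On the set
$\{\|\ell^j\|\le K\}$, the estimates \eqref{V} and \eqref{cross} give
$|\ln L_k(x)-k\Lambda(x)-M_k|\le C$ and $V_k(x)\le Ck$ for $k\ge1$, where
$C=C(K,x,y)$. The exponential inequality for continuous martingales yields
\[
\Pb\left(|M_k|>k^{3/5},\ \|\ell^j\|\le K\right)\le2\exp\left\{-k^{1/5}/(2C)\right\}.
\]
The same holds for $X$ and all $k\ge1$. The bound is summable in $k$, and the
variables $\|\ell^j\|$ are tight. Hence the part of the supremum with
$k\ge k_0$ tends to zero in probability as $k_0\to\infty$, uniformly in $j$
and also for $X$. Each of the remaining terms converges a.s., by
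\eqref{tanaka} and Lemma \ref{L1}.
\eop

In particular,
\begin{equation}
\label{lln}
n^{-1}\ln L_n(\vartheta)\longrightarrow\Lambda(\vartheta)\qquad
\Pb_\vartheta\mbox{-a.s.}
\end{equation}

\begin{lemma}
\label{L3}
Let $\delta>0$ and $r_n=e^{-(1+\delta)n}$. For every admissible drift there is
a.s.\ a random $c>0$ such that
\begin{equation}
\label{ball}
\mu_n([x-r_n,x+r_n])\ge c\,r_n^d\,L_n(x)\qquad
\mbox{for all }n\mbox{ and all }x\in\Theta.
\end{equation}
Further, $\mu_n(\Theta)=O(n^2)$ $\Qb$-a.s., and for every $\eta>0$ we have
$\mu_n(\{x:|x-\vartheta|\ge\eta\})=O(n^2)$ $\Pb_\vartheta$-a.s.
\end{lemma}
{\bf Proof.} For a fixed trajectory, the first and third terms of
\eqref{tanaka} are bounded uniformly in $n$ and $x$. Move $x$ by at most
$r_n$. By \eqref{V} the fourth term changes by at most $C+Cnr_n^{1/4}$. Taking
the H\"older exponent $\gamma=1/(2+2\delta)$ for $\ell$, we see that the second
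term changes by at most $Ce^{n/2}r_n^\gamma=C$. So $\ln L_n$ changes by a
bounded amount, and \eqref{ball} follows from the lower bound on $\pi$.

Under $\Pb_\vartheta$ we have
$L_n(x)=Z_n(x)\exp\{\int g_n^xg_\infty^\vartheta\ell\,\dd z\}$, where $Z_n(x)$
is the stochastic exponential of $\int g_n^x(X_t)\,\dd W_t$. Since
$\Ex_\vartheta Z_n(x)=1$, the series $\sum n^{-2}\int Z_n\,\dd\pi$ converges
a.s. By \eqref{cross} the second factor is bounded uniformly in $n$ and in
$|x-\vartheta|\ge\eta$. Under $\Qb$ this factor is absent.
\eop

We can now prove Theorem \ref{T1}(i). As $\delta$ is arbitrary, Lemma \ref{L3}
shows that for every $\eta>0$
\[
\limsup_{n\to\infty}\ n^{-1}\ln\sup_{x\in\Theta,\,|x-\vartheta|\ge2\eta}L_n(x)\le d
\qquad\Pb_\vartheta\mbox{-a.s.}
\]
So the first inequality in the definition of $\DD$ forces
$\hat\vartheta_n\to\vartheta$. By \eqref{lln} this inequality holds whenever
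$\Lambda(\vartheta)>d$. These two facts give (i).

On $\DD$ the mass $\mu_n(\Theta)$ grows exponentially, by \eqref{ball}. Hence
Lemma \ref{L3} also shows that $\mu_n/\mu_n(\Theta)$ converges on $\DD$ to the
Dirac mass at $\vartheta$, $\Pb_\vartheta$-a.s. Under $\Qb$ the same lemma gives
\begin{equation}
\label{null}
\limsup_{n\to\infty}\ n^{-1}\ln\sup_{x\in\Theta}L_n(x)\le d\qquad\Qb\mbox{-a.s.}
\end{equation}

We turn to the region below the threshold. Fix $0<\lambda<\lambda'<d$ and
$K\ge1$. Let $\chi(t)=\min(1,(2-t)^+)$ and put
\[
w_n(x)=\chi\left(N_n(x)/K\right)\1_{\{\Lambda(x)<\lambda\}},\qquad
\nu_n(\dd x)=w_n(x)\,\mu_n(\dd x).
\]

\begin{lemma}
\label{L4}
There is a constant $C$ such that for all finite $n,m$ and all $x\ne y$ in
$\Theta$
\begin{equation}
\label{second}
\Ex_\Qb\left[w_n(x)L_n(x)L_m(y)\right]\le C|x-y|^{-\lambda'}.
\end{equation}
The measures $\nu_n$ converge weakly in $\Qb$-probability to a random measure
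$\nu$, and
\begin{equation}
\label{nu}
\nu(X,\dd\vartheta)\,\Qb(\dd X)=w_\infty(\vartheta)\,\Pb_\pi(\dd\vartheta,\dd X).
\end{equation}
\end{lemma}
{\bf Proof.} For bounded $f$ let ${\cal E}(f)$ be the density with respect to
$\Qb$ of the law with drift $h+f$. Then $L_n(x)={\cal E}(g_n^x)$, and
Girsanov's formula gives
\begin{equation}
\label{prod}
{\cal E}(f_1)\,{\cal E}(f_2)={\cal E}(f_1+f_2)\exp\Big\{\int f_1f_2\,\ell\,\dd z\Big\}.
\end{equation}
Let $k_0\ge0$ be the smallest integer with $e^{-k_0}\le|x-y|/2$. Put
$k=\min(k_0,n)$ and $f=g_n^x-g_k^x$. Since $fg_k^x=0$, we have
$L_n(x)=L_k(x)\,{\cal E}(f)$. If $w_n(x)>0$, then $\|\ell\|\le2K$ and
\[
L_k(x)\le\exp\{\lambda k+2K(1+k)^{2/3}\}\le Ce^{\lambda'k}\le C|x-y|^{-\lambda'}.
\]
The function $f$ vanishes for $|z-x|>|x-y|/2$. Therefore
\[
\int|fg_m^y|\,\dd z\le C|x-y|^{-1/2}\int_{|z|\le|x-y|/2}|z|^{-1/2}\,\dd z\le C.
\]
By \eqref{prod} it follows that
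$w_n(x)L_n(x)L_m(y)\le C|x-y|^{-\lambda'}{\cal E}(f+g_m^y)$. Taking
expectations gives \eqref{second}.

Next, \eqref{prod} shows that
\begin{align*}
&\Ex_\Qb\left[w_n(x)L_n(x)\,w_m(y)L_m(y)\right]\\
&\qquad=\Ex^{h+g_n^x+g_m^y}\Big[w_n(x)w_m(y)\exp\Big\{\int g_n^xg_m^y\,\ell\,\dd z\Big\}\Big].
\end{align*}
For fixed $x\ne y$ the variable in the last brackets is bounded, by
\eqref{cross}. Along any sequence $n_j,m_j\to\infty$ it converges in
probability in the coupling, by Lemmas \ref{L1} and \ref{L2}. Here we use that
$\Lambda(x)$ and $\Lambda(y)$ have no atom at $\lambda$. The law of the limit
does not depend on the sequence, so the expectation has a limit as
$n,m\to\infty$.

The function $|x-y|^{-\lambda'}$ is $\pi\otimes\pi$-integrable because
$\lambda'<d$. By \eqref{second} and dominated convergence,
$\Ex_\Qb[\nu_n(\phi)\nu_m(\phi)]$ has a limit as $n,m\to\infty$ for every
$\phi\in C(\Theta)$. Thus $\nu_n(\phi)$ is a Cauchy sequence in $L^2(\Qb)$.
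Since $\Theta$ is compact and $C(\Theta)$ is separable, this yields the limit
measure $\nu$.

Finally, for a bounded continuous functional $G$ of the trajectory, Lemmas
\ref{L1} and \ref{L2} give
\begin{align*}
\Ex_\Qb[G\,\nu(\phi)]&=\lim_{n\to\infty}\int\phi(x)\,\Ex^{h+g_n^x}[G\,w_n(x)]\,\pi(\dd x)\\
&=\int\phi(x)\,\Ex_x[G\,w_\infty(x)]\,\pi(\dd x).
\end{align*}
This is \eqref{nu}.
\eop

Let $K\uparrow\infty$ and $\lambda\uparrow d$ along a sequence. The measures
$\nu$ increase to a measure $\mu$, and $w_\infty(\vartheta)$ increases
$\Pb_\pi$-a.s.\ to $\1_{\{\Lambda(\vartheta)<d\}}$. Since
$\Pb_\pi(\Lambda(\vartheta)=d)=0$, the measure $\mu$ satisfies \eqref{joint}.

To see that $\mu_n\to\mu$, let
$\Omega_n=\{\sup_\Theta L_n\le e^{(d+\delta)n}\}$. By \eqref{null},
$\Qb(\Omega_n)\to1$. By Lemmas \ref{L1} and \ref{L2},
\begin{align*}
\Ex_\Qb\left[(\mu_n-\nu_n)(\Theta);\,\Omega_n\right]
&\le\int\Ex^{h+g_n^x}\left[1-w_n(x);\,L_n(x)\le e^{(d+\delta)n}\right]\pi(\dd x)\\
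&\longrightarrow\Ex_\pi\left[1-w_\infty(\vartheta);\,\Lambda(\vartheta)\le d+\delta\right].
\end{align*}
This limit and $\Ex_\Qb(\mu-\nu)(\Theta)$ both tend to zero as $K\to\infty$,
$\lambda\to d$ and $\delta\to0$. Hence $\mu_n\to\mu$ weakly in
$\Qb$-probability.

By Theorem \ref{T1}(i), the left side of \eqref{joint} is the restriction of
$\Pb_\pi$ to $\DD^c$. So on $\DD^c$ the law of $X$ has the density
$\mu(\Theta)$ with respect to $\Qb$, and $\Pi=\mu/\mu(\Theta)$. By this
absolute continuity, $\mu_n/\mu_n(\Theta)\to\Pi$ on $\DD^c$ in
$\Pb_\pi$-probability. On $\DD$ all the assertions of Theorem \ref{T2} follow
from what we proved after Lemma \ref{L3}.

We now prove \eqref{dim} on $\DD^c$. Integrate \eqref{second} with $m=n$ over
the open set $\{|x-y|<r\}$, and apply Fatou's lemma along a subsequence on
which $\nu_n$ and $\mu_n$ converge a.s. This gives
\[
\Ex_\Qb\int\mu((x-r,x+r))\,\nu(\dd x)\le Cr^{d-\lambda'}.
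\]
By \eqref{nu}, the series
$\sum_kk^{-2}e^{k(d-\lambda')}\mu((\vartheta-e^{-k},\vartheta+e^{-k}))$
therefore converges $\Pb_\pi$-a.s.\ on $\{w_\infty(\vartheta)>0\}$. On this
set the lower limit in \eqref{dim} is at least $d-\lambda'$. Taking all
rational $K,\lambda,\lambda'$, we see that it is at least
$d-\Lambda(\vartheta)$ a.s.\ on $\DD^c$.

For the upper limit, divide $\RR$ into cells $I$ of length $r_n$, and let
$I^*$ be the union of $I$ and its two neighbors. The cells with
$\mu(I)<n^{-2}\mu_n(I^*)$ have total $\mu$-mass at most
$3n^{-2}\mu_n(\Theta)$, and $\Ex_\Qb\mu_n(\Theta)=1$. By \eqref{joint} and the
Borel--Cantelli lemma, a.s.\ on $\DD^c$ the point $\vartheta$ lies in such a
cell for only finitely many $n$. For the other $n$, \eqref{ball} and
\eqref{lln} give
\[
\mu([\vartheta-r_n,\vartheta+r_n])\ge c\,n^{-2}r_n^d\,L_n(\vartheta)
=r_n^{\,d-\Lambda(\vartheta)/(1+\delta)+o(1)}.
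\]
Letting $\delta\to0$ completes the proof of \eqref{dim}.

The limit in \eqref{dim} is a.s.\ positive on $\DD^c$, so
$\Pi(\{\vartheta\})=0$ there. Since
$\Ex_\pi[\Pi(\{\vartheta\})\mid X]=\sum_x\Pi(\{x\})^2$, the posterior has no
atoms on $\DD^c$. Consequently every estimator satisfies
\[
\Pb_\pi(\bar\vartheta=\vartheta,\ \DD^c)
=\Ex_\pi\left[\Pi(\{\bar\vartheta\});\,\DD^c\right]=0 .
\]
This is Theorem \ref{T1}(ii), and both theorems are proved.
\eop

\noindent
{\bf Proof of Theorem \ref{T3} and Proposition \ref{P1}.} From now on
$\varepsilon$ is small, and constants depend neither on $\varepsilon$ nor on
$\vartheta$. We continue the solution of \eqref{model} beyond time $T$. Fix
$\beta'\in(\beta,x_0+h_0T)$ and let
$\HH=\{X_t>\beta'\mbox{ for all }t\ge T\}$. Since
$X_t\ge x_0+h_0t+\varepsilon W_t$, we have for some $c>0$
\begin{equation}
\label{H}
\Pb_\vartheta(\HH^c)\le\Pb\left(\varepsilon W_t\le-c(1+t)\mbox{ for some }t\right)
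=e^{-2c^2/\varepsilon^2}.
\end{equation}

We pass to the scale at which the cusp and the noise are in balance, as is
done for Peano-type equations in \cite{DF}. If
$\vartheta=\theta+\varepsilon^4u$, then the process
\begin{equation}
\label{rescale}
Y^\varepsilon_s=\varepsilon^{-4}\left(X_{\varepsilon^6s}-\theta\right)
\end{equation}
has unit diffusion coefficient and the drift $b(y)=g(y-u)+h_\varepsilon(y)$,
where $0\le h_\varepsilon\le h_1\varepsilon^2$. The law $\Gb_u$ corresponds to
$h_\varepsilon=0$ and the starting point $-\infty$. The following estimates
hold in both cases.

The scale function satisfies $s(-\infty)=-\infty$ and $s(\infty)<\infty$. The
local time at zero of a Wiener process, stopped at a level $z>0$, is
exponential with mean $2z$. So by \eqref{scale}, once the point $y$ is reached,
the total occupation density at $y$ is exponential with mean
\begin{equation}
\label{m}
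m(y)=2\int_y^\infty\exp\Big\{-2\int_y^zb\Big\}\,\dd z\le C(1+|y-u|)^{1/2}.
\end{equation}
The inequality follows from $\int_y^{y+r}b\ge cr(|y-u|+r)^{-1/2}$. Since $s'$
decreases, the probability of ever going from $z$ back to $y<z$ is
\begin{equation}
\label{back}
\frac{s(\infty)-s(z)}{s(\infty)-s(y)}\le\frac{m(z)}{2(z-y)}.
\end{equation}

Take $\theta=\vartheta$. On $\HH$ the variable $\Lambda(\vartheta)$ equals
$\frac12(a_+^2+a_-^2)$ times the total occupation density of $Y^\varepsilon$
at zero. Uniformly in $\vartheta$,
\[
m(0)\longrightarrow2\int_0^\infty e^{-4a_+\sqrt z}\,\dd z=\frac1{4a_+^2}.
\]
So $\Lambda(\vartheta)$ is asymptotically exponential with mean
$(a_+^2+a_-^2)/(8a_+^2)$. This proves (i).

Next we need a preliminary estimator. It looks for the place where the
trajectory spends the least time. Let $\rho(y)=(1+|y|)^{-7/4}$. By the
{\it center} of a function $\Phi$ we mean the barycenter of the measure
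$(1+\min\Phi-\Phi(v))^+\,\dd v$ on its domain. Define $\vartheta^\circ$ and
$A(Y)$ as the centers of the functions
\[
\Theta\ni x\mapsto\varepsilon^{-6}\int_0^T\rho\Big(\frac{X_t-x}{\varepsilon^4}\Big)\,\dd t
\qquad\mbox{and}\qquad
\RR\ni v\mapsto\int_{-\infty}^\infty\rho(Y_s-v)\,\dd s .
\]

\begin{lemma}
\label{L5}
For every $p\ge1$ we have
$\Ex_\vartheta|\vartheta^\circ-\vartheta|^p\le C_p\,\varepsilon^{4p}$. The
statistic $A$ is well defined on a shift-invariant set of full
$\Gb_0$-measure, satisfies $A(Y+u)=A(Y)+u$, and has all moments.
\end{lemma}
{\bf Proof.} Use \eqref{rescale} with $\theta=\vartheta$. Then
$\xi^\circ=\varepsilon^{-4}(\vartheta^\circ-\vartheta)$ is the center of
\[
\Phi(v)=\int_0^{T/\varepsilon^6}\rho(Y^\varepsilon_s-v)\,\dd s,\qquad
v\in\UU_\varepsilon=\varepsilon^{-4}(\Theta-\vartheta).
\]
By Minkowski's inequality and \eqref{m},
$(\Ex_\vartheta\Phi(0)^p)^{1/p}\le C_p\int\rho\,m\,\dd y\le C_p$.

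Let $v\in\UU_\varepsilon$ with $|v|$ large, and put $R=|v|^{3/5}$. Since
$\varepsilon^2\le C|v|^{-1/2}$, the drift on $[v-R,v+R]$ lies between $0$ and
$D=C|v|^{-1/2}$. Hence, after its first visit to $v$, the process stays in this
interval for a time $R/(2D)$, except with probability at most
\[
\Pb\Big(\sup_{s\le R/(2D)}|W_s|\ge R/2\Big)\le2e^{-RD/4}=2e^{-c|v|^{1/10}}.
\]
On $\HH$ this stay is observed, because
$\varepsilon^4R\le C\varepsilon^{8/5}<\beta'-\beta$. It gives
\[
\Phi(v)\ge\rho(R)\,R/(2D)\ge c|v|^{1/20}.
\]
We apply this to all integers $v$, and note that $\Phi(v')\ge\Phi(v)/4$ for
$|v-v'|\le1$. If $|\xi^\circ|>z$, then $\Phi(v')\le\Phi(0)+1$ for some
$|v'|>z$. So for large $z$
\[
\Pb_\vartheta(|\xi^\circ|>z,\ \HH)\le
\Pb_\vartheta\left(\Phi(0)+1\ge cz^{1/20}\right)+Ce^{-cz^{1/10}}.
\]
This decreases faster than any power of $z$. On $\HH^c$ we use
$|\xi^\circ|\le C\varepsilon^{-4}$ and \eqref{H}.

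The same estimates hold for $Y$, with $\RR$ in place of $\UU_\varepsilon$ and
with no need for $\HH$. They show that the function which defines $A(Y)$ is
a.s.\ finite (hence continuous) and tends to infinity with $|v|$, and that its
center has all moments. The identity $A(Y+u)=A(Y)+u$ is immediate.
\eop

Below, $\|\cdot\|_{\rm TV}$ denotes the total variation distance.

\begin{lemma}
\label{L6}
Let $\theta$ be within $\varepsilon^3$ of $\Theta$. There are Markov kernels
${\cal K}_\theta$ and ${\cal K}'_\theta$, not depending on $u$, such that for
$|u|\le\varepsilon^{-1/2}$
\[
\left\|{\cal K}_\theta\Pb_{\theta+\varepsilon^4u}-\Gb_u\right\|_{\rm TV}
+\left\|{\cal K}'_\theta\Gb_u-\Pb_{\theta+\varepsilon^4u}\right\|_{\rm TV}
\le C\varepsilon^{1/4}.
\]
\end{lemma}
{\bf Proof.} Let $N=\lfloor1/\varepsilon\rfloor$. Cut the process
\eqref{rescale}, and likewise the process with law $\Gb_u$, at the first
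visits to $-N$ and to $N$. In each model this gives three independent pieces.

Consider two of our diffusions with a common starting point, stopped on leaving
an interval $J$ on which the difference $f$ of their drifts is bounded. By
Girsanov's formula their relative entropy is at most
$\frac12\int_Jf^2m\,\dd y$. For the starting point $-\infty$ this follows by
adding the entropies of the independent passages. By Pinsker's inequality, the
total variation distance is at most $(\int_Jf^2m\,\dd y)^{1/2}$.

The first piece stays below $-N$. By \eqref{back}, the third piece stays above
$N/2$ except with probability $CN^{-1/2}$. Moreover,
\[
\int_{|y|\ge N/2}\left(g(y-u)-g(y)\right)^2m(y)\,\dd y\le Cu^2N^{-3/2}
\le C\varepsilon^{1/2}.
\]
So in each model the laws of the two outer pieces are within
$C\varepsilon^{1/4}$ of their laws for $u=0$.

The middle piece stays in $[-2N,N]$ except with probability $CN^{-1/2}$, and
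\[
\int_{-2N}^Nh_\varepsilon^2\,m\,\dd y\le C\varepsilon^4N^{3/2}\le C\varepsilon^{5/2}.
\]
So for the same $u$ its laws in the two models are within $C\varepsilon^{1/2}$
of each other. On $\HH$ it is completed during the observation time.

Each kernel keeps the middle piece and attaches to it outer pieces simulated
from the target model with $u=0$. If the middle piece is not completed, the
output of ${\cal K}_\theta$ is a fixed path. The output of ${\cal K}'_\theta$
is scaled back and restricted to $[0,T]$.
\eop

We now construct the estimator of part (ii). Write the conditional expectation
in \eqref{pitman} as $\psi(Y-A(Y))$ and put $u^*(Y)=A(Y)-\psi(Y-A(Y))$. Under
every $\Gb_u$ the error $u^*-u$ has the law of $\tilde u$, which has all
moments by Lemma \ref{L5}. Let $U$ be uniform on $[-1,1]$ and independent of
$X$. Put $\theta=\vartheta^\circ+\varepsilon^{7/2}U$, draw a path $Y'$ from
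${\cal K}_\theta(X,\cdot)$, and let $\vartheta'=\theta+\varepsilon^4u^*(Y')$.
Finally, set
\[
\vartheta^*_\varepsilon=
\begin{cases}
\vartheta'&\mbox{if }|\vartheta'-\vartheta^\circ|\le\varepsilon^4\ln(1/\varepsilon),\\
\vartheta^\circ&\mbox{otherwise.}
\end{cases}
\]

The total variation distance between the laws of $(X,\theta)$ and
$(X,\vartheta+\varepsilon^{7/2}U)$ is at most
$\varepsilon^{-7/2}\Ex_\vartheta|\vartheta^\circ-\vartheta|\le C\varepsilon^{1/2}$.
In the second pair the components are independent, and Lemma \ref{L6} applies
with $u=-\varepsilon^{-1/2}U$. Hence the law of
$\xi'=\varepsilon^{-4}(\vartheta'-\vartheta)$ is within $C\varepsilon^{1/4}$
of the law of $\tilde u$. As $\xi'$ and $\xi^\circ$ are uniformly tight,
$\Pb_\vartheta(\vartheta_\varepsilon^*\ne\vartheta')\to0$ uniformly. This gives
the convergence in total variation. Moreover,
\[
\varepsilon^{-4}|\vartheta_\varepsilon^*-\vartheta|\le|\xi^\circ|
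+\min\left(|\xi'|,\ln(1/\varepsilon)\right),
\]
and the $p$-th moment of the last term is at most
$\Ex|\tilde u|^p+C\varepsilon^{1/4}\ln^p(1/\varepsilon)$. So all moments are
uniformly bounded, and therefore they converge. This proves (ii).

The first bound of Proposition \ref{P1} follows from part (i) and Theorem
\ref{T1}(ii). For the second bound we use the classical argument of Girshick
and Savage \cite{GS}. Let ${\cal R}_M$ be the quadratic Bayes risk in the family
$(\Gb_u)$ for the uniform prior on $[-M,M]$. Write the observation as $Y+MU$,
where $Y\sim\Gb_0$ is independent of $U$, and put $\xi=A(Y)$. Observing $Y+MU$
is equivalent to observing the pair $(Y-\xi,\ \xi+MU)$. The conditional law of
$\xi$ given this pair is its conditional law given $Y-\xi$, restricted to the
interval
\[
[\,\xi+M(U-1),\ \xi+M(U+1)\,]
\]
and normalized. The error of the Bayes estimator is $\xi$ minus the mean of
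this law. As $M\to\infty$ the interval a.s.\ increases to $\RR$, so the error
converges a.s.\ to $\tilde u$. By Fatou's lemma,
$\liminf{\cal R}_M\ge\Ex\tilde u^2$.

Fix $M$ and divide $\Theta$ into cells
$[\theta-M\varepsilon^4,\theta+M\varepsilon^4]$, discarding a shorter
remainder. For $\vartheta$ in a given cell, projecting
$\bar\vartheta_\varepsilon$ onto that cell does not increase its error.
Composed with ${\cal K}'_\theta$, the projection gives an estimator of $u$ in
the family $(\Gb_u)$ whose loss is at most $4M^2$. By Lemma \ref{L6}, the
average of
$\varepsilon^{-8}\Ex_\vartheta(\bar\vartheta_\varepsilon-\vartheta)^2$ over the
cell is therefore at least ${\cal R}_M-CM^2\varepsilon^{1/4}$. Let $q$ be any
continuous probability density on $\Theta$, and bound it from below by its
minimum on each cell. Letting $\varepsilon\to0$ and then $M\to\infty$, we get
\begin{equation}
\label{lower}
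\liminf_{\varepsilon\to0}\ \varepsilon^{-8}\int_\Theta
\Ex_\vartheta(\bar\vartheta_\varepsilon-\vartheta)^2q(\vartheta)\,\dd\vartheta
\ge\Ex\tilde u^2 .
\end{equation}
A density $q$ supported within $\delta$ of $\vartheta_0$ gives Proposition
\ref{P1}.

It remains to prove (iii). The BE is a conditional expectation, so (ii) and
\eqref{lower} give
\[
\Ex_\pi(\vartheta_\varepsilon^*-\tilde\vartheta_\varepsilon)^2
=\Ex_\pi(\vartheta_\varepsilon^*-\vartheta)^2
-\Ex_\pi(\tilde\vartheta_\varepsilon-\vartheta)^2=o(\varepsilon^8).
\]
Thus the BE has the same limit law as $\vartheta^*_\varepsilon$. Further,
$\tilde\vartheta_\varepsilon-\vartheta^\circ=\Ex_\pi[\vartheta-\vartheta^\circ\mid X]$,
so Jensen's inequality gives, for $p\ge1$,
\[
\Ex_\pi|\tilde\vartheta_\varepsilon-\vartheta|^p
\le2^p\,\Ex_\pi|\vartheta^\circ-\vartheta|^p\le C_p\,\varepsilon^{4p}.
\]
Hence the moments converge.

We have $\tilde\vartheta_\varepsilon=\vartheta$ on $\DD$, and the set $\{0\}$
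is closed. The weak convergence and (i) therefore give
$\Pb(\tilde u=0)\ge p_*$. On the other hand, the convergence in total variation
in (ii) and Proposition \ref{P1} give
\[
\Pb(\tilde u=0)=\lim_{\varepsilon\to0}\Pb_\pi(\vartheta_\varepsilon^*=\vartheta)\le p_* .
\]
The theorem is proved.
\eop

\section{Discussion}

Let $\vartheta'\ne\vartheta$. The proof of Lemma \ref{L3} shows that
$L_n(\vartheta)=O(n^2)$ under $\Pb_{\vartheta'}$. Comparing this with
\eqref{lln}, we see that on the set $\{\ell(\vartheta)>0\}$ the measure
$\Pb_\vartheta$ is singular to every $\Pb_{\vartheta'}$, and also to their
mixture. So the BE, which is defined only up to null sets of the mixture, is
not determined under a single $\Pb_\vartheta$. For this reason Theorem
\ref{T3}(iii) is stated under $\Pb_\pi$, and the statement which is uniform in
$\vartheta$ concerns $\vartheta_\varepsilon^*$.

Any two crossed locations can thus be told apart, and the obstacle to an exact
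answer is the size of $\Theta$. Keep the drift of condition ${\cal B}$, but
suppose that $\vartheta$ is known to lie in a subset of $[\alpha,\beta]$ which
satisfies condition ${\cal A}$ with exponent $d$. By Theorems \ref{T1} and
\ref{T3}(i), the best probability of an exact answer tends to $p_*^d$. For a
symmetric cusp this is $e^{-4d}$.

The two sides of the cusp play different roles. Both carry information, but in
the limit only $a_+$ determines how fast the trajectory escapes. As $a_-/a_+$
runs over $(0,\infty)$, the probability $p_*$ runs over $(e^{-8},1)$.

The function $h$ need not be known for Theorem \ref{T1}(i). By \eqref{tanaka}
and \eqref{V}, computing $L_n$ with $h=0$ changes $\ln L_n(x)$ by a quantity
which is bounded in $n$ and $x$, and the proof is unaffected. Theorem \ref{T1}
also covers recurrent diffusions. There $\ell(\vartheta)\to\infty$ as
$T\to\infty$, so $\Pb_\vartheta(\DD)\to1$ at any noise level. This complements
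the results of \cite{DK} and \cite{F} at the endpoint $\kappa=-\frac12$.

We do not know a closed form for $\Ex\tilde u^2$. It would also be interesting
to learn how the threshold shows itself in discrete observations, where an
exact answer is no longer possible.

\end{document}
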